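# A FINITE SAMPLE COVERAGE BOUND FOR THE EMPIRICAL LIKELIHOOD LOWER LIMIT OF A VARIANCE

Claude

*Autonomous unpublished manuscript*

> Empirical likelihood considers only distributions supported on the sample. For the lower confidence limit of a variance with unknown mean, this restriction is shown to have no effect at all. It follows that for i.i.d. data from any distribution, and at any sample size, the unmodified lower limit at likelihood ratio $r$ exceeds the true variance with probability at most $r$. No such bound holds when the mean is known. For the total variance in $\mathbb R^p$ the bound is $r$ when $p\le2$ and $r^{2/p}$ when $p\ge3$. These exponents are best possible.
>
> The bound $r$ extends to minimum risks whose loss has a superharmonic logarithm, such as the residual variance of a regression with an intercept. For smooth radial convex losses this condition is also necessary.
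>
> Over distributions whose distance from the mean is not nearly constant, the worst case error for the variance has an exact large sample limit. It is a Poisson probability, equal to 5.5% for the lower end of a nominal 95% interval.

*Key words and phrases.* Empirical likelihood, distribution free confidence bound, maximum principle, nuisance parameter, variance.

## 1. Introduction.

Suppose that $X_1,\dots,X_n$ is an i.i.d. sample from a distribution $F_0$ on $\mathbb R^p$, with empirical distribution $F_n$. The empirical likelihood ratio of a distribution $F$ is

$$R(F)=\prod_{i=1}^n \frac{F\{X_i\}}{F_n\{X_i\}}.$$

We study the total variance $V(F)=\inf_\theta\int\|x-\theta\|^2\,dF$, which is the ordinary variance when $p=1$. For $0<r<1$, the confidence interval of Owen (1990) has lower endpoint

$$\ell_r=\inf\{V(F)\mid F\ll F_n,\ R(F)\ge r\}.\tag{1.1}$$

Owen imposes $F\ll F_n$ because a little mass placed far away can move a mean anywhere. The same is true of the upper limit for a variance. The lower limit needs no such protection, and

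$$\ell_r^*=\inf\{V(F)\mid R(F)\ge r\}\tag{1.2}$$

is a perfectly good statistic. How much is lost by using (1.1) instead of (1.2)? One would expect a loss, since the obvious way to reduce a variance is to put mass at the mean, where there is usually no observation. In one and two dimensions nothing is lost, and this gives the usual limit a guarantee that requires no assumptions on $F_0$.

Write $\Lambda=\max(1,p/2)$.

**THEOREM 1.** *For every $n\ge1$, every distribution $F_0$ on $\mathbb R^p$ and every $0<r<1$,*

$$P\big(\ell_r>V(F_0)\big)\le r^{1/\Lambda}.$$

*In no dimension can the right side be replaced by $Cr^b$ with $b>1/\Lambda$ and $C$ independent of $n$, $F_0$ and $r$.*

The result behind Theorem 1 is deterministic.

**THEOREM 2.** *For every sample in $\mathbb R^p$ and every $0<r<1$,*

$$\ell_{r^\Lambda}\le\ell_r^*\le\ell_r .$$

*In particular $\ell_r=\ell_r^*$ when $p\le2$.*

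Since $r=P(\chi^2_{(2)}>-2\log r)$, Theorem 1 says that for $p\le 2$ the lower limit is valid at every sample size if it is calibrated with two degrees of freedom instead of one. No smaller number, even a fractional one, works at all levels, because the worst case error is at least $r/e$ (Lemma 5). Dimension two is critical because $\log\|x\|$ is harmonic in the plane.

An example and a review of earlier work complete this section. Theorems 1 and 2 are proved in Section 2. Section 3 shows how to compute the limit without losing the guarantee. Section 4 treats other loss functions. Section 5 finds the exact limiting worst case error under a nondegeneracy condition.

### 1.1. *Example.*

Let half of the observations equal $1$ and half equal $-1$. Moving mass $\varepsilon$ to the origin gives $R=(1-\varepsilon)^n$ and $V=1-\varepsilon$, so it reduces the variance to $r^{1/n}$. Reweighting the two points to have mean $m$ gives $R=(1-m^2)^{n/2}$ and $V=1-m^2$, so it reduces the variance to $r^{2/n}$. Staying on the sample does better.

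The unknown mean is essential. Let $F_0$ put mass $\varepsilon$ at $0$ and divide the rest equally between $\pm1$, so that $V(F_0)=1-\varepsilon$. A statistician who knows that the mean is $0$ might apply empirical likelihood to $\int x^2\,dF$. When no zero is observed, that lower limit is $1$. Its error probability therefore tends to $1$ as $\varepsilon\to0$, for every $n$ and $r$. A statistician who profiles out the mean errs with probability at most $r$.

The upper limit has no comparable guarantee. It is $0$ whenever all observations coincide, and this can have probability near $1$ while $V(F_0)>0$.

### 1.2. *Related literature.*

Owen (1990, Section 6.1) justifies intervals for a variance asymptotically under a fourth moment condition. DiCiccio, Hall and Romano (1991) give higher order results, and Lam and Zhou (2017) and Duchi, Glynn and Namkoong (2021) treat general minimum risks. These results are all asymptotic.

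In finite samples the restriction $F\ll F_n$ is regarded as a source of undercoverage. Tsao (2004) bounds coverage from above, and Chen, Variyath and Abraham (2008) and Tsao and Wu (2013) modify the statistic to escape the convex hull. Grendár and Špitalský (2017) study when restricted and unrestricted likelihoods differ under convex constraints. An upper bound on the variance is not a convex constraint on $F$, and Theorem 2 exploits this.

The closest work concerns the *unrestricted* likelihood ratio for a nonnegative mean. Wang and Zhao (2003) and Gaffke (2005) conjectured that it is a valid $p$ value. Ming, Ramdas, Shen, Wang and Waudby-Smith (2026) proved this; see also Zhu and Duchi (2026). The inequality $P(\ell_r^*>V(F_0))\le r$ follows at once from their theorem and is not claimed as new. Their theorem does not cover limits supported on the sample, which can fail completely, as Section 1.1 shows. Müller, Luo and Barber (2025) construct other distribution free lower bounds for a minimum risk, using Markov's inequality or bounded losses.

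We know of no earlier result giving the unmodified limit (1.1) a finite sample guarantee. The new steps are the comparison of the two limits, the sharp dependence on the dimension and on the loss, and the exact constant of Section 5.

## 2. Proofs of Theorems 1 and 2.

Most of the argument applies to any continuous loss $\rho:\mathbb R^p\to[0,\infty)$ that has a zero. Put

$$T(F)=\inf_\theta\int\rho(x-\theta)\,dF,$$

and define $\ell_r$ and $\ell_r^*$ with $T$ in place of $V$. For nonnegative weights $w=(w_1,\dots,w_n)$ write $R(w)=\prod nw_i$. Then

$$\ell_r=\inf\Big\{\sum w_i\rho(X_i-\theta)\ \Big|\ \theta\in\mathbb R^p,\ \sum w_i=1,\ R(w)\ge r\Big\},\tag{2.1}$$

$$\ell_r^*=\inf\Big\{\sum w_i\rho(X_i-\theta)\ \Big|\ \theta\in\mathbb R^p,\ \sum w_i\le1,\ R(w)\ge r\Big\}.\tag{2.2}$$

To see this, note that dividing the mass of $F$ equally among tied observations gives weights with $R(w)=R(F)$. Conversely, $F\ge\sum w_i\delta_{X_i}$ implies $R(F)\ge R(w)$; compare Owen (1990, Lemma 1). In (2.2) any remaining mass can be put where the loss vanishes.

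For $Y_1,\dots,Y_n\ge0$ define

$$M(\lambda)=\prod_{i=1}^n(1-\lambda+\lambda Y_i),\qquad0\le\lambda\le1.$$

Lemma 1 is due to Ming et al. (2026). We include a continuous parameter version of their proof.

**LEMMA 1.** *If the $Y_i$ are independent with $E(Y_i)\le1$, then $P(\max M\ge1/r)\le r$.*

PROOF. Adding constants to the $Y_i$ increases $M$, so assume $E(Y_i)=1$. Let $\tau$ be the first $\lambda$ with $M(\lambda)=1/r$, and let $\tau=\infty$ if there is none. The indicator of $\{\tau\le\lambda\}$ is nondecreasing in each $Y_i$, and

$$M'(\lambda)=\sum_i(Y_i-1)\prod_{j\ne i}(1-\lambda+\lambda Y_j).$$

Conditioning the $i$th term on the other variables shows that $E\{M'(\lambda)1_{\tau\le\lambda}\}\ge0$. Integration over $\lambda$ gives

$$0\le E\{(M(1)-1/r)1_{\tau\le1}\}\le1-P(\tau\le1)/r.\qquad\square$$

The next lemma is the familiar duality, as in Wang and Zhao (2003) and Honda and Takemura (2010).

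**LEMMA 2.** *Let $\hat\lambda$ maximize $M$ on $[0,1]$, and put $w_i=\{n(1-\hat\lambda+\hat\lambda Y_i)\}^{-1}$. Then $R(w)=1/M(\hat\lambda)$, $\sum w_i\le1$ and $\sum w_iY_i\le1$. If $\hat\lambda<1$, then $\sum w_i=1$.*

PROOF. The weights are finite because $M(\hat\lambda)\ge1$. Let $d=\sum w_i(Y_i-1)$, which has the sign of $M'(\hat\lambda)$. Then $\sum w_i=1-\hat\lambda d$ and $\sum w_iY_i=1+(1-\hat\lambda)d$. Maximality gives $d\ge0$ if $\hat\lambda>0$ and $d\le0$ if $\hat\lambda<1$. □

We now move the missing mass onto the sample. The condition needed is

$$\rho(x)\to\infty\text{ as }\|x\|\to\infty,\quad\text{and}\quad\log\rho\text{ is superharmonic on }\{\rho>0\}.\tag{2.3}$$

For $p=1$ the second part means that $\log\rho$ is concave on every interval where $\rho>0$.

**LEMMA 3.** *Under (2.3), $\ell_r=\ell_r^*$.*

PROOF. Let $(w,\theta)$ be feasible in (2.2). We find a pair feasible in (2.1) with the same objective value. If $\rho(X_j-\theta)=0$ for some $j$, add the missing mass to $w_j$. Otherwise define

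$$w_i(\eta)=w_i\,\frac{\rho(X_i-\theta)}{\rho(X_i-\eta)}\in(0,\infty],\qquad\eta\in\mathbb R^p.$$

The set $D=\{\eta\mid\sum w_i(\eta)\le1\}$ is closed and contains $\theta$. On $D$ the objective $\sum w_i(\eta)\rho(X_i-\eta)$ is constant. The function $u(\eta)=\sum\log w_i(\eta)$ is continuous on $D$ and tends to $-\infty$ at infinity, so its maximizers over $D$ form a nonempty compact set.

Suppose that $\sum w_i(\eta)<1$ at every maximizer. Then each maximizer is the center of a ball in $D$ on which $u$ is subharmonic, and $u$ is constant on that ball by the maximum principle. The set of maximizers is then open as well as compact, which is impossible.

Hence some maximizer $\eta$ has $\sum w_i(\eta)=1$. Since $u(\eta)\ge u(\theta)$, it also has $R(w(\eta))\ge r$. □

The Laplacian of $\log\|x\|^2$ is $2(p-2)/\|x\|^2$, so Lemma 3 covers the variance when $p\le2$. Higher dimensions need another argument. For weights summing to one, let $V(w)$ be the total variance of $\sum w_i\delta_{X_i}$.

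**LEMMA 4.** *Suppose that the $X_i$ are not all equal, that $b\ge1$ and that $b>p/2$. Then*

$$J(w)=\frac1n\sum\log w_i-b\log V(w)$$

*has no local maximum on $\{w\mid w_i>0,\ \sum w_i=1\}$.*

PROOF. Suppose that $w$ is a local maximum. Shift and rescale the data so that $\sum w_iX_i=0$ and $V(w)=1$. For positive vectors $u$ put

$$\tilde J(u,\theta)=\frac1n\sum\log u_i+(b-1)\log\sum u_i-b\log\sum u_i\|X_i-\theta\|^2 .$$

Then $\tilde J(u,\theta)\le J(u/\sum u_i)$, with equality when $\theta$ is the weighted mean. Thus $(w,0)$ is an unconstrained local maximum of $\tilde J$. With $\gamma=1-1/b$, its first order conditions are

$$\|X_i\|^2=\gamma+\frac1{bnw_i}.\tag{2.4}$$

Let $Q=\sum nw_i^2$ and $H=\sum nw_i^2X_iX_i'$. By (2.4),

$$\operatorname{tr}H=1+\gamma(Q-1).\tag{2.5}$$

Let $\kappa\ge\operatorname{tr}H/p>0$ be the largest eigenvalue of $H$, with unit eigenvector $e$. Put $v_i=nw_i^2\,e'X_i$ and $B=\sum v_i$. Then

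$$\sum v_iX_i=\kappa e,\qquad\sum\frac{v_i}{w_i}=0,\qquad\sum\frac{v_i^2}{w_i^2}=n\kappa,\qquad\sum v_i\|X_i\|^2=\gamma B,$$

where the last identity uses (2.4). It follows that

$$\sum(w_i+sv_i)\|X_i-s\kappa e\|^2=1+s\gamma B-s^2\kappa^2+O(s^3).$$

Expanding the logarithms, and using $b\gamma=b-1$ and $b(1-\gamma)=1$, we get

$$\tilde J(w+sv,\,s\kappa e)-\tilde J(w,0)=\frac{s^2}2\big(2b\kappa^2-\kappa-\gamma B^2\big)+O(s^3).\tag{2.6}$$

Because $\sum w_iX_i=0$, we may write $B=\sum(nw_i-1)\,w_i\,e'X_i$. The Cauchy–Schwarz inequality gives

$$B^2\le\frac1n\sum(nw_i-1)^2\cdot\sum nw_i^2(e'X_i)^2=(Q-1)\kappa.$$

By (2.5) the bracket in (2.6) is at least $\kappa(2b\kappa-\operatorname{tr}H)$. This is positive since $2b>p$, a contradiction. □

The last two lemmas describe two ways in which the limit can fail. In the first, a rare large value happens to be observed. For $0<r<1$ define

$$\phi(r)=1-e^{-a_r},\qquad\text{where }a_r\in(0,1)\text{ solves }a_re^{1-a_r}=r.\tag{2.7}$$

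The function $\phi$ is continuous and increasing, and $r/e\le\phi(r)\le r$.

**LEMMA 5.** *Let $0<a<a_r$. Let $F_0$ put mass $a/n$ on a unit vector and the rest at the origin. Then, for the variance,*

$$\liminf_{n\to\infty}P(\ell_r>V(F_0))\ge1-e^{-a}.$$

PROOF. Suppose that the unit vector is observed $k\ge1$ times, with $k$ fixed. A distribution $F\ll F_n$ giving it mass $\pi$ has $V(F)\le V(F_0)$ only if $\pi\le a/n$ or $\pi\ge1-a/n$. The maximum over these $\pi$ of

$$R(F)=\Big(\frac{n\pi}k\Big)^k\Big(\frac{n(1-\pi)}{n-k}\Big)^{n-k}$$

converges to $(a/k)^ke^{k-a}\le ae^{1-a}<r$. The infimum in (1.1) is attained, so $\ell_r>V(F_0)$ for all large $n$. Finally, the number of unit vectors is asymptotically Poisson with mean $a$. □

In the second, a rare central value is missed. Call $\rho$ a *radial loss* if $\rho(x)=g(\|x\|)$ is convex, $g(0)=0$, and $g$ is positive and twice continuously differentiable on $(0,\infty)$.

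**LEMMA 6.** *Let $\rho$ be a radial loss. Suppose that $b=\rho\,\Delta\rho/\|\nabla\rho\|^2$, evaluated at some $x_0\ne0$, exceeds $1$. There is a $C>0$ such that, whenever $c=-2\log r\ge1$,*

$$\liminf_{n\to\infty}\ \sup_{F_0}P(\ell_r>T(F_0))\ge C\,r^{1/b}c^{-p/2}.$$

PROOF. Let $a=\|x_0\|$ and let $e_1,\dots,e_p$ be the coordinate vectors. Let $F_0$ put mass $\zeta/n$ at the origin and divide the rest equally among the $2p$ points $\pm ae_k$. Then $T(F_0)\le(1-\zeta/n)g(a)$. The origin is unobserved with probability tending to $e^{-\zeta}$, and we condition on that event.

Let $F\ll F_n$ have probabilities $\pi_j$ on the $2p$ points and mean $am$. Use hats for the same quantities under $F_n$. All error terms below are uniform over $R(F)\ge r$. The quadratic expansion of the multinomial log likelihood gives

$$np\|m-\hat m\|^2\le2np\sum(\pi_j-\hat\pi_j)^2\le c+o_p(1).$$

Also $Z_n=(np)^{1/2}\hat m$ converges in distribution to $N(0,I_p)$.

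The convex function $\theta\mapsto\int\rho(x-\theta)\,dF$ has value $g(a)$ and gradient $-g'(a)m$ at $\theta=0$. On shrinking neighborhoods of $0$ its Hessian is $p^{-1}\Delta\rho(x_0)I_p+o_p(1)$. Minimizing it gives

$$T(F)=g(a)\Big(1-\frac{p\|m\|^2}{2b}\Big)+o_p(n^{-1}).$$

Therefore

$$\ell_r\ge g(a)\Big(1-\frac{(\|Z_n\|+c^{1/2})^2}{2bn}\Big)+o_p(n^{-1}).$$

Choose $2b\zeta=(c^{1/2}+c^{-1/2})^2$. The lower limit of the error probability is then at least $e^{-\zeta}P(\chi^2_{(p)}<1/c)$. For $c\ge1$ the first factor is at least $e^{-3/(2b)}r^{1/b}$, and the second is at least a constant times $c^{-p/2}$. □

PROOF OF THEOREM 2. Clearly $\ell_r^*\le\ell_r$. Lemma 3 settles $p\le2$, so let $p\ge3$. We may assume that the observations are not all equal.

Take $(w,\theta)$ feasible in (2.2), and put $t=\sum w_i$ and $w^0=w/t$. Then

$$\sum w_i\|X_i-\theta\|^2\ge tV(w^0),\qquad R(w)=t^nR(w^0).$$

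For $b>p/2$, maximize $J$ over the compact set of probability vectors $u$ with $V(u)\ge tV(w^0)$, taking $J=-\infty$ when a weight vanishes. This set contains $w^0$, so the maximum is attained at a positive vector $u$. By Lemma 4, $V(u)=tV(w^0)$. The inequality $J(u)\ge J(w^0)$ now reads

$$R(u)\ge t^{nb}R(w^0)\ge R(w)^b\ge r^b,$$

where the middle step uses $R(w^0)\le1$. Let $b$ decrease to $p/2$ and take a limit point of the vectors $u$. It shows that $\ell_{r^{p/2}}\le\sum w_i\|X_i-\theta\|^2$. □

PROOF OF THEOREM 1. We first show, for any continuous loss with a zero, that

$$P(\ell_r^*>T(F_0))\le r.\tag{2.8}$$

This is trivial if $T(F_0)=\infty$. Otherwise take $t>T(F_0)$, choose $\theta$ with $E\rho(X_1-\theta)\le t$, and put $Y_i=\rho(X_i-\theta)/t$. If $\max M\le1/r$, the weights of Lemma 2 show that $\ell_r^*\le t$. By Lemma 1, $P(\ell_r^*>t)\le r$. Letting $t$ decrease to $T(F_0)$ gives (2.8).

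Theorem 2 gives $\ell_r\le\ell^*_{r^{1/\Lambda}}$, and the bound follows from (2.8).

For $p\le2$, Lemma 5 shows that the supremum of the error over $n$ and $F_0$ is at least $\phi(r)\ge r/e$. For $p\ge3$, Lemma 6 applies to $\rho(x)=\|x\|^2$ with $b=p/2$. In both cases, letting $r\to0$ rules out a larger exponent. □

## 3. Computing the lower limit.

Let $p\le2$. For fixed $\theta$, let $\psi(\theta)$ be the minimum over $w$ in (2.2), with squared error loss. Theorem 2 says that $\ell_r=\min_\theta\psi(\theta)$.

Introduce a multiplier $s\ge0$ for the constraint $\sum w_i\le1$, and minimize over $w$ by the arithmetic–geometric mean inequality. Slater's condition holds because $r<1$, so

$$\psi(\theta)=\sup_{s\ge0}\Big\{r^{1/n}\prod_{i=1}^n\big(s+\|X_i-\theta\|^2\big)^{1/n}-s\Big\}.\tag{3.1}$$

Duals of this form are standard; see Van Parys, Mohajerin Esfahani and Kuhn (2021). What Theorem 2 adds is that (3.1) computes Owen's limit. The inner problem is a concave maximization in one variable. It is finite for every $\theta$, so no convex hull check is needed.

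The outer problem need not be convex. In Section 1.1, $\psi(0)=r^{1/n}$, while the minimum $r^{2/n}$ is attained at $\pm(1-r^{2/n})^{1/2}$. An optimizer that stops short of the global minimum returns a value that is too large, and Theorem 1 does not apply to that value.

A grid gives a certified answer. Let every point of the convex hull of the sample lie within $\delta$ of a finite set $G$. If $w$ attains $\ell_r$ in (2.1) and has mean $\mu$, then

$$\psi(\theta)\le\sum w_i\|X_i-\theta\|^2=\ell_r+\|\theta-\mu\|^2.$$

Hence $\min_G\psi-\delta^2$ lies in $[\ell_r-\delta^2,\ell_r]$ and satisfies the bound of Theorem 1.

## 4. Extensions to other statistics.

For radial losses, condition (2.3) is exactly what the bound $r$ requires.

**THEOREM 3.** *(a) Let $\rho\ge0$ be continuous, have a zero and satisfy (2.3). Then $\ell_r=\ell_r^*$, and $P(\ell_r>T(F_0))\le r$ for all $n$, $F_0$ and $r$.*

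*(b) Let $\rho$ be a radial loss that does not satisfy (2.3). Then there is no constant $C$ with $P(\ell_r>T(F_0))\le Cr$ for all $n$, $F_0$ and $r$.*

*(c) When $p\ge3$, no radial loss satisfies (2.3).*

PROOF. Part (a) is Lemma 3 together with (2.8).

A radial loss tends to infinity, so in (b) we must have $\Delta\log\rho>0$ at some $x_0\ne0$. Since

$$\Delta\log\rho=\frac{\rho\,\Delta\rho-\|\nabla\rho\|^2}{\rho^2},$$

Lemma 6 applies with $b>1$. Now let $r\to0$.

For (c), superharmonicity would make $a^{p-1}g'(a)/g(a)$ nonincreasing in $a$. By convexity this quantity is at least $a^{p-2}$, which tends to infinity. □

Part (a) covers $\|x\|^k$ for every $k>0$ and Huber's loss when $p\le2$. It also covers the check loss of quantile regression when $p=1$.

Further nuisance parameters may be added freely. Let $Z_1,\dots,Z_n$ be i.i.d. from $F_0$ on any sample space. Let $\mathcal C$ be a fixed family of pairs $(f,\rho)$, where $f$ is a measurable map into $\mathbb R^p$ and $\rho$ is as in Theorem 3(a). Define

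$$T_{\mathcal C}(F)=\inf_{(f,\rho)\in\mathcal C}\ \inf_\theta\int\rho(f(z)-\theta)\,dF.$$

**COROLLARY 1.** *The lower limit $\inf\{T_{\mathcal C}(F)\mid F\ll F_n,\ R(F)\ge r\}$ exceeds $T_{\mathcal C}(F_0)$ with outer probability at most $r$.*

PROOF. For $t>T_{\mathcal C}(F_0)$, choose a pair whose minimum risk under $F_0$ is below $t$. The limit in question is no larger than (2.1) computed for that pair from the $f(Z_i)$. By Theorem 3(a), the latter exceeds $t$ with probability at most $r$. Let $t$ decrease to $T_{\mathcal C}(F_0)$. □

Taking $f(x,y)=y-x'\beta$ gives the residual variance of a linear regression with an intercept, for any number of predictors. The linear functions may be replaced by any fixed class of regression functions.

Taking $f(z)=v'z$ over unit vectors $v$ gives the smallest eigenvalue of a covariance matrix, in any dimension.

A minimum of finitely many superharmonic functions is superharmonic. The losses $\min_{j\le k}\|x-c_j\|^2$ therefore give the optimal $k$-means risk on the line and in the plane.

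## 5. Comparison to the nominal level.

For $p\le2$, Section 2 places the worst case error for the variance between $\phi(r)$ and $r$. We now show that $\phi(r)$ is the exact large sample answer, in every dimension, once a thin set of distributions is removed.

For $F_0$ with mean $\mu_0$ and $0<V(F_0)<\infty$, put

$$h(F_0)=1-\frac{E\|X_1-\mu_0\|}{V(F_0)^{1/2}}.$$

This is nonnegative, and it vanishes only when $\|X_1-\mu_0\|$ is constant. On the line that means a symmetric two point law.

**THEOREM 4.** *Suppose that $0<V(F_0)<\infty$. For every $n$, $p$ and $0<\lambda<1-r$,*

$$P(\ell_r>V(F_0))\le\phi\Big(\frac r{1-\lambda}\Big)+\exp\{-n\lambda^2h(F_0)/4\}.\tag{5.1}$$

*If $0<h_n\le1/2$ and $nh_n\to\infty$, then*

$$\lim_{n\to\infty}\ \sup_{F_0:\,h(F_0)\ge h_n}P(\ell_r>V(F_0))=\phi(r).\tag{5.2}$$

The proof uses one outside result, conjectured by Gaffke (2005) and proved by Vlassis and Thomas (2026). Let $\xi_0,\dots,\xi_n$ be independent standard exponential variables, and for $y\in[0,\infty)^n$ put

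$$K(y)=P\Big(\sum_{i=1}^n\xi_iy_i\le\sum_{i=0}^n\xi_i\Big).$$

Their theorem states that if $Y_1,\dots,Y_n$ are independent and nonnegative with $E(Y_i)\le1$, then

$$P(K(Y)\le\alpha)\le\alpha,\qquad0\le\alpha\le1.\tag{5.3}$$

We combine (5.3) with a sharpened Chernoff bound, obtained by the classical comparison with an exponential law (Barlow and Marshall, 1964). The idea of pairing (5.3) with an inequality of Grünbaum's (1960) type comes from recent work on Feige's conjecture (Fu et al., 2026).

**LEMMA 7.** *Let $S$ have a log-concave density. If $E(e^{-\lambda S})\le s<1$ for some $\lambda>0$, then $P(S\le0)\le\phi(s)$.*

PROOF. The hypothesis implies $P(S>0)>0$. Write $P(S>0)=e^{-a}$, where we may assume $a>0$. The function $\log P(S>x)$ is concave, is finite near $0$ and tends to $0$ as $x\to-\infty$. It therefore lies below a line $-a-\beta x$ with $\beta>0$.

Thus $S$ is stochastically no larger than $(\xi_0-a)/\beta$. With $u=\lambda/\beta$,

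$$s\ge\frac{e^{au}}{1+u}.$$

This forces $a<1$. The minimum of the right side over $u>0$ is then $ae^{1-a}$, so $a\le a_s$. □

PROOF OF THEOREM 4. Put $Y_i=\|X_i-\mu_0\|^2/V(F_0)$ and $U=1-\lambda+\lambda Y_1$. Both $Y_1$ and $U$ have mean $1$, and $h(F_0)=\frac12E(Y_1^{1/2}-1)^2$. Since $U\le\max(1,Y_1)$,

$$|U^{1/2}-1|=\lambda\,|Y_1^{1/2}-1|\,\frac{Y_1^{1/2}+1}{U^{1/2}+1}\ge\frac\lambda2|Y_1^{1/2}-1|.$$

Hence

$$E(U^{1/2})=1-\tfrac12E(U^{1/2}-1)^2\le1-\lambda^2h(F_0)/4.$$

Markov's inequality for $M(\lambda)^{1/2}$ bounds $P(M(\lambda)\ge1)$ by the last term of (5.1).

Now suppose that $M(\lambda)<1$ and $\ell_r>V(F_0)$. Because $\log M$ is concave and $M(0)=1$, we have $\hat\lambda<\lambda$. The weights of Lemma 2 then sum to one and have total variance at most $V(F_0)$. They must therefore violate $R(w)\ge r$. So $M(\hat\lambda)>1/r$, and in particular $\hat\lambda>0$.

Hold the data fixed and let $S=\sum_{i=1}^n\xi_i(Y_i-1)-\xi_0$. As a convolution of log-concave laws, $S$ has a log-concave density. Also

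$$E(e^{-\hat\lambda S})=\frac1{(1-\hat\lambda)M(\hat\lambda)}\le\frac r{1-\lambda}<1.$$

Lemma 7 gives $K(Y)=P(S\le0)\le\phi(r/(1-\lambda))$. Applying (5.3) proves (5.1).

Taking $\lambda=(nh_n)^{-1/4}$ gives the upper bound in (5.2). The distributions of Lemma 5 have $h=1-2\{(a/n)(1-a/n)\}^{1/2}\to1$, so they eventually belong to the class. Letting $a$ increase to $a_r$ gives the lower bound. □

As $r\to0$, $\phi(r)/r\to1/e$. On this class, Theorem 4 thus improves the bound of Lemma 1 by a factor approaching $e$ in large samples, and no further improvement is possible. Table 1 gives values for the usual $\chi^2_{(1)}$ calibration.

TABLE 1. *Probability that the lower endpoint exceeds the variance*

| Nominal two sided level | Nominal error at the lower end | Limiting worst case $\phi(r)$ in (5.2) | Bound $r$ for all $n$ and $F_0$, $p\le2$ |
|---|---|---|---|
| 0.90 | 0.050 | 0.100 | 0.259 |
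| 0.95 | 0.025 | 0.055 | 0.147 |
| 0.99 | 0.005 | 0.013 | 0.036 |

For a one sided 95% lower limit, the usual threshold for $-2\log R$ is $2.71$. Raising it to $4.04$ gives uniform asymptotic validity over the class in (5.2). Raising it to $5.99$ gives validity for every distribution on the line or the plane, at every sample size.

For $p\ge3$ and small $r$, Lemma 6 shows that the condition on $h$ cannot be dropped from (5.2). We have not determined whether it can be dropped when $p\le2$. Without it, our upper and lower bounds in those dimensions differ by a factor of at most $e$.
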